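# Trace class and essential spectrum results for Bayesian inference with generalized double Pareto shrinkage priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pal, Khare and Hobert (2017) proposed a two-block Gibbs sampler for linear regression with generalized double Pareto priors. They proved that its Markov operator is trace class when $p<n$, the design has full column rank, and the response lies outside its column space. They left the case $p>n$ open. We show that, for a proper posterior, the operator is trace class if and only if it is compact. This happens exactly when the design has full column rank and either the response lies outside its column space or the rate $\xi$ of the prior on the error variance is positive. In particular, it never happens when $p>n$. The same criterion holds for the sandwich chain. We then locate the essential spectrum of the Gibbs sampler. Under the Jeffreys prior on the error variance, with $p\ge n$ and data in general position, it is an interval whose endpoint is an explicit ratio of gamma functions, for every shape parameter $\zeta>0$. For a rank deficient design with $\xi>0$, or with a response outside the column space, it is again an explicit interval if $\zeta\ge3$ or the null space is one-dimensional. The endpoint then depends only on $\zeta$ and the smallest number of linearly dependent columns. This second formula can fail for each $\zeta<1$. We give explicit upper and lower bounds for every proper posterior, and these imply that both chains are geometrically ergodic.

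**Keywords and phrases:** Bayesian shrinkage, double Pareto prior, trace class operator, essential spectrum, sandwich algorithm, Brascamp–Lieb inequality.

## 1. Introduction

Let $y\in\mathbb R^n$ be a vector of responses and $X$ an $n\times p$ design matrix. The generalized double Pareto model of Armagan, Dunson and Lee (2013) is

$$
\begin{aligned}
y\mid\beta,\sigma^2&\sim N_n(X\beta,\sigma^2I_n), &\beta\mid\sigma^2,\tau&\sim N_p(0,\sigma^2D_\tau),\\
\tau_j\mid\lambda_j&\sim \mathrm{Exp}(\lambda_j^2/2), &\lambda_j&\sim\mathrm{Gamma}(\zeta,\eta).
\end{aligned}\tag{1}
$$

Here $D_\tau=\mathrm{diag}(\tau_1,\dots,\tau_p)$, the pairs $(\tau_j,\lambda_j)$ are independent, and $\zeta,\eta>0$ are shape and rate parameters. The prior density of $\sigma^2$ is proportional to $(\sigma^2)^{-\alpha-1}e^{-\xi/\sigma^2}$ with $\alpha,\xi\ge0$. The choice $\alpha=\xi=0$ is the Jeffreys prior.

Pal, Khare and Hobert (2017) introduced the chain $\Phi$ on $\mathbb R^p\times\mathbb R_+$ that draws $(\tau,\lambda)$ given $(\beta,\sigma^2,y)$, and then $(\beta,\sigma^2)$ given $(\tau,\lambda,y)$. Let $K$ be its Markov operator, and let $P_X$ be the orthogonal projection onto the column space $\mathrm{col}(X)$. Their main theorem says that $K$ is trace class if $\mathrm{rank}(X)=p<n$ and $y^T(I_n-P_X)y>0$. They asked whether this remains true when $p>n$, the setting for which shrinkage priors are mainly intended.

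For several priors with exponential tails, no condition on the design is needed. Examples are the Bayesian lasso (Rajaratnam et al., 2017), the Normal-Gamma prior with shape above $1/2$ (Zhang, Khare and Xing, 2019), and the group lasso with $\xi>0$ (Jin and Tan, 2021). Polynomial tails behave differently. Awadelkarim et al. (2026) study latent Gaussian models with generalized inverse Gaussian mixing and fixed variance parameters. In the symmetric Student-$t$ case they prove geometric ergodicity and report that the operator is not trace class. Hamura (2026) shows that the standard sampler for Student-$t$ errors under an improper prior is not trace class. De la Cruz and Humeniy (2026) use drift functions to prove geometric ergodicity for heavy-tailed random effects with arbitrary designs. These results do not cover $\Phi$, and they do not compute an essential spectrum.

We answer the question of Pal, Khare and Hobert in the negative, and determine how far $K$ is from being compact. Put

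$$\gamma=\zeta+1,\qquad N=n+2\alpha,\qquad \Delta_0=y^T(I_n-P_X)y+2\xi,$$

and, for $a,b>0$,

$$R(a,b)=\frac{\Gamma\!\left(\frac{a+b}4\right)^2}{\Gamma\!\left(\frac a2\right)\Gamma\!\left(\frac b2\right)}.\tag{2}$$

Let $\kappa$ be the smallest number of linearly dependent columns of $X$, with $\kappa=\infty$ if $\mathrm{rank}(X)=p$. This is the *spark* of Donoho and Elad (2003). When $\Delta_0=0$, let $q$ be the smallest number of columns whose span contains $y$. For a proper posterior we prove the following.

- $K$ is trace class, or equivalently compact, if and only if $\mathrm{rank}(X)=p$ and $\Delta_0>0$ (Theorem 1).
- If $\Delta_0=0$ and $\kappa\ge q$, the essential spectrum of $K$ is $[0,R(q\gamma,N)]$ (Theorem 2). For $p\ge n$, the Jeffreys prior and data in general position, this is $[0,R(n\gamma,n)]$.
- If $\Delta_0>0$ and $\mathrm{rank}(X)<p$, the essential spectrum is $[0,R(\kappa\gamma,1)]$, provided that $\zeta\ge3$ or $\mathrm{rank}(X)=p-1$ (Theorem 3).

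Theorems 2 and 3 also give explicit bounds without the restrictions on $\kappa$, $\zeta$ and the nullity of $X$.

The proofs rest on scale-invariant chains that describe $\Phi$ when a group of coefficients is very large. Recovering an essential spectrum from limiting operators is the idea behind the HVZ theorem for many-body Schrödinger operators (Reed and Simon, 1978). Guillarmou and Michel (2011) compute essential spectra of random walk operators from their behavior at infinity, and Papaspiliopoulos and Roberts (2008) relate the stability of Gibbs samplers to their tail behavior. To compare our limiting chains we use the Brascamp–Lieb inequality, in the way Ball (1989) used it for sections of the cube.

Section 2 collects the operator theory that we need. Section 3 contains the results for $\Phi$, Section 4 treats the sandwich chain, and Section 5 gives examples. The conditional densities, four technical proofs and two elementary lemmas are in the supplement that follows the references.

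## 2. Trace class operators and the essential spectrum

Let $P$ be a bounded, positive, self-adjoint operator on a separable infinite-dimensional Hilbert space. A number $z$ is in the essential spectrum $\sigma_{\rm ess}(P)$ if there are unit vectors $f_i\to0$ weakly with $\|(P-z)f_i\|\to0$. This set is closed, and we write $\rho(P)$ for its largest element. Spectral points outside it are isolated eigenvalues of finite multiplicity. The operator is compact if and only if $\rho(P)=0$. For any bounded $T$, the operators $T^*T$ and $TT^*$ are unitarily equivalent on the orthogonal complements of their kernels.

The operator $K$ acts on the square integrable functions with posterior mean zero. It is positive and self-adjoint, and $\rho(K)\le\|K\|$. The transition density of $\Phi$ is strictly positive, so $\Phi$ is Harris ergodic and $1$ is not an eigenvalue of $K$. Hence $\rho(K)<1$ implies $\|K\|<1$, and then $\Phi$ is geometrically ergodic (Roberts and Rosenthal, 1997).

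For a Markov transition density $k$ with respect to Lebesgue measure, let $A[k]$ be the operator on $L^2(dx)$ with kernel $\sqrt{k(x,x')k(x',x)}$. If $k$ is reversible with respect to a positive density $\pi$, then $f\mapsto f\sqrt\pi$ identifies its Markov operator on $L^2(\pi)$ with $A[k]$.

**Lemma 1.**

*(a) $\|1_EA[k]1_F\|\le\sup_{x\in F}k(x,E)^{1/2}$ for all measurable $E,F$.*

*(b) If $k_t(x,\cdot)\to k(x,\cdot)$ in $L^1$ for every $x$, then $A[k_t]\to A[k]$ strongly.*

*(c) Let $k$ be a transition density on $\mathcal X\times\mathcal W$, and $k_0$ one on $\mathcal X$. Suppose that, for all $(x,w)\in E$, the $\mathcal X$-marginal of $k((x,w),\cdot)$ is within $\delta$ of $k_0(x,\cdot)$ in $L^1$. Then $\|1_EA[k]1_E\|\le\|A[k_0]\|+2\sqrt\delta$.*

*Proof:* Part (a) is the Cauchy–Schwarz inequality. As in Szegedy (2004), write $A[k]=V^*JV$, where $(Vf)(x,x')=f(x)\sqrt{k(x,x')}$ is an isometry and $J$ exchanges $x$ and $x'$. For two densities $k_0,k_1$ put $\delta(x)=\|k_1(x,\cdot)-k_0(x,\cdot)\|_1$. Then

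$$\|(V_1-V_0)f\|^2\le\int\delta(x) f(x)^2dx,\qquad \|(V_1^*-V_0^*)G\|^2\le\iint\delta(x)G(x,x')^2dx\,dx'.$$

Dominated convergence gives (b). We also obtain $\|A[k_1]-A[k_0]\|\le2\sup_x\sqrt{\delta(x)}$.

For (c), take $f\ge0$ supported in $E$ and put $F(x)^2=\int f(x,w)^2dw$. Let $k_1(x,\cdot)$ be the average over $w$ of the $\mathcal X$-marginals, with weights $f(x,w)^2/F(x)^2$. Where $F(x)=0$, let $k_1(x,\cdot)=k_0(x,\cdot)$. Cauchy–Schwarz in $(w,w')$ gives $\langle f,A[k]f\rangle\le\langle F,A[k_1]F\rangle$. Since $\|F\|=\|f\|$ and $k_1$ is uniformly within $\delta$ of $k_0$, (c) follows. □

## 3. Properties of the two-block Gibbs sampler

We assume throughout that the posterior is proper. By Lemma A1, this means that either $\Delta_0>0$, or $\Delta_0=0$ and $q\gamma>N$.

**Theorem 1.** *The following are equivalent: (i) $K$ is trace class; (ii) $K$ is compact; (iii) $\mathrm{rank}(X)=p$ and $\Delta_0>0$. In particular, $K$ is not compact when $p>n$.*

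**Theorem 2.** *Let $\Delta_0=0$ and $q\gamma>N$.*

*(a) We have $[0,R(q\gamma,N)]\subset\sigma_{\rm ess}(K)$ and $\rho(K)\le\max\{R(q\gamma,N),R(\kappa\gamma,\kappa)\}$. The second term is omitted if $\kappa=\infty$.*

*(b) If $\kappa\ge q$, then $\sigma_{\rm ess}(K)=[0,R(q\gamma,N)]$.*

*(c) If $\kappa<q$, $\zeta\ge3$ and $(q-\kappa+1)\gamma>N$, then*

$$\sigma_{\rm ess}(K)=\big[0,\max\{R(q\gamma,N),R(\kappa\gamma,1)\}\big].$$

**Theorem 3.** *Let $\Delta_0>0$ and $\mathrm{rank}(X)<p$.*

*(a) The number $\rho(K)$ depends only on $\zeta$ and the null space of $X$, and*

$$[0,R(\kappa\gamma,1)]\subset\sigma_{\rm ess}(K)\subset[0,R(\kappa\gamma,\kappa)].$$

*(b) If $\zeta\ge3$ or $\mathrm{rank}(X)=p-1$, then $\sigma_{\rm ess}(K)=[0,R(\kappa\gamma,1)]$.*

*(c) For every $\zeta<1$ there is a design with $\rho(K)>R(\kappa\gamma,1)$.*

Since $R(a,b)<1$ for $a\neq b$ (Lemma C1), the three theorems give $\rho(K)<1$ in every case.

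**Corollary 1.** *Whenever the posterior is proper, $\|K\|<1$ and $\Phi$ is geometrically ergodic.*

**Remark 1.** Under the Jeffreys prior the posterior is proper for almost every $y$, but not always for every $y$. For example, it is improper if $y$ is a column of $X$ and $n\ge\zeta+1$.

### 3.1. The limiting chains

Put $\theta=\beta/\sigma$ and $s=1/\sigma$, and suppress $y$ in conditional densities. The law of $(\beta,\sigma^2)$ given $(\tau,\lambda)$ does not involve $\lambda$. The law of $\tau$ given $(\beta,\sigma^2)$ involves only $\theta$. The $\tau$-chain of the sampler therefore has transition density

$$k(\tau,\tau')=\int\pi(\theta\mid\tau)\,\pi(\tau'\mid\theta)\,d\theta .$$

Let $A=A[k]$. Then $A=TT^*$, where $T$ has kernel $\sqrt{\pi(\theta\mid\tau)\pi(\tau\mid\theta)}$. The two marginal operators of a two-block sampler are the two products of a conditional expectation with its adjoint. So $A$ and $K$ have the same nonzero essential spectrum, and one is trace class if and only if the other is.

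For a nonempty $S\subset\{1,\dots,p\}$, let $X_S$ be the corresponding submatrix. Write $m=|S|$, $V_S=\ker X_S\subset\mathbb R^S$ and $d_S=\dim V_S$. We say that $S$ is of *type II* if $\xi=0$ and $y\in\mathrm{col}(X_S)$, and of *type I* otherwise. Define a measure $\mu_S$ on $\mathbb R^S$ and a number $e_S$ as follows.

- For type I, $\mu_S$ is Lebesgue measure on $V_S$, and $e_S=d_S$.
- For type II, take $s^{N-1}$ times Lebesgue measure on $\{(v,s):X_Sv=sy,\ s>0\}$. Then $\mu_S$ is its image under $(v,s)\mapsto v$, and $e_S=d_S+N$.

In both cases $\mu_S(cE)=c^{e_S}\mu_S(E)$ for $c>0$. Each coordinate $v_j$ vanishes either identically on the support of $\mu_S$ or only on a null set. We call $S$ *active* if no coordinate vanishes identically.

For active $S$, define a chain on $\mathbb R_+^S$ by two steps. Given $\tau$, draw $v$ from the density

$$\pi_S(v\mid\tau)\propto\exp\Big(-\tfrac12\sum_{j\in S}v_j^2/\tau_j\Big)\quad\text{with respect to }\mu_S .$$

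Then set $\tau_j'=v_j^2/W_j$, where the $W_j$ are independent $\chi^2_\gamma$ variables. Let $k_S$ be the transition density, and put $A_S=A[k_S]$. The next four propositions are proved in Section B.

**Proposition 1.** *$\rho(A)\le\max\{\|A_S\|:S\text{ active}\}$, where an empty maximum is $0$.*

**Proposition 2.** *Let $S$ be active. The spectrum of $A_S$ is contained in $\sigma_{\rm ess}(A)$ in each of the following cases:*

*(i) $\Delta_0>0$;*

*(ii) $\Delta_0=0$, $S$ is of type I, and $(q-\mathrm{rank}(X_S))\gamma>N$;*

*(iii) $S$ is of type II and $|S|=q$.*

**Proposition 3.** *For active $S$, $\|A_S\|\le R(m\gamma,e_S)$. If $\mu_S$ is carried by a line through the origin, the spectrum of $A_S$ is $[0,R(m\gamma,e_S)]$.*

**Proposition 4.** *If $S$ is active and of type I, and $\zeta\ge3$, then $\|A_S\|\le2^{-m\gamma/2}(15/2)^{d_S/2}$.*

### 3.2. Proofs of the theorems

We use the monotonicity properties of $R$ in Lemma C1 without further comment.

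*Proof of Theorem 3:* (a) Propositions 1 and 2(i) give

$$\rho(K)=\max\{\|A_S\|:S\text{ active}\}.\tag{3}$$

All sets are of type I, so the right side involves only $\zeta$ and $\ker X$. A set of $\kappa$ dependent columns is active and has $d_S=1$. By Propositions 2 and 3, it contributes $[0,R(\kappa\gamma,1)]$ to the essential spectrum. Any active set of type I has $m\ge\kappa$ and $d_S\le m$, so

$$\|A_S\|\le R(m\gamma,m)\le R(\kappa\gamma,\kappa).\tag{4}$$

(b) We show, without using $\Delta_0>0$, that under either hypothesis

$$\|A_S\|\le R(\kappa\gamma,1)\quad\text{for every active }S\text{ of type I}.\tag{5}$$

If $d_S=1$, this follows from Proposition 3. This covers the case $\mathrm{rank}(X)=p-1$. If $\kappa=1$, it follows from (4).

Now let $d=d_S\ge2$, $\kappa\ge2$ and $\gamma\ge4$. Any $\kappa-1$ columns are independent, so $m\ge\kappa+d-1$. Proposition 4 gives

$$\|A_S\|\le2^{-\kappa\gamma/2}\,4^{-(d-1)}(15/2)^{d/2}\le\tfrac{15}{16}\,2^{1-\kappa\gamma/2}.$$

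Since $\kappa\gamma/2\ge4$, Lemma C1(c) gives $R(\kappa\gamma,1)\ge2^{1-\kappa\gamma/2}R(5,4)$. Finally, $R(5,4)=0.965\ldots>15/16$.

(c) Let $\gamma<2$. By Lemma C1(c),

$$R(l\gamma,1)^2/R((2l-1)\gamma,1)\to2^{1-\gamma/2}>1\qquad(l\to\infty).$$

Fix an integer $l\ge2$ for which this ratio exceeds $1$. Take $\xi>0$, $p=2l$ and $S=\{1,\dots,p\}$. For nonzero vectors $\ell_1,\dots,\ell_p$ spanning $\mathbb R^2$, choose $X$ with null space $\{(\ell_j^Tz)_j:z\in\mathbb R^2\}$. Then $\|A_S\|$ is the norm of the nonnegative kernel (B.2) on $L^2(\mathbb R^2)$. By Fatou's lemma, this norm is lower semicontinuous in $(\ell_j)$.

Suppose that $l$ of the vectors equal $(1,0)^T$ and the others equal $(0,1)^T$. Then the kernel is a tensor product, and its norm is $R(l\gamma,1)^2$ by Proposition 3. A sufficiently small perturbation that makes the $\ell_j$ pairwise independent therefore has $\|A_S\|>R((2l-1)\gamma,1)$. The perturbed design has $\kappa=2l-1$, so (3) proves the claim. □

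*Proof of Theorem 2:* Take $q$ columns whose span contains $y$. They are independent, and the representation of $y$ has no zero coefficient. The corresponding set $S$ is thus active, $\mu_S$ is carried by a half-line, and $e_S=N$. Propositions 2(iii) and 3 give $[0,R(q\gamma,N)]\subset\sigma_{\rm ess}(K)$.

Any active set of type II has $m\ge\mathrm{rank}(X_S)\ge q$. Since $N\ge q$, we have $e_S\le m-q+N\le mN/q<m\gamma$. Hence

$$\|A_S\|\le R(m\gamma,mN/q)\le R(q\gamma,N).\tag{6}$$

Part (a) follows from (4), (6) and Proposition 1. If $q\le\kappa<\infty$, then $R(\kappa\gamma,\kappa)\le R(q\gamma,q)\le R(q\gamma,N)$, which gives (b).

In (c), the upper bound follows from (5), (6) and Proposition 1. A set of $\kappa$ dependent columns has rank $\kappa-1<q$, so it is of type I. By Propositions 2(ii) and 3, it contributes $[0,R(\kappa\gamma,1)]$. □

*Proof of Theorem 1:* Clearly (i) implies (ii). Theorems 2(a) and 3(a) show that (ii) implies (iii).

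In the notation of (A.3), $\int h(t)(2\pi t)^{-1/2}dt=\varphi(0)$. Bounding the exponential in (A.3) by $1$, we get the following Hilbert–Schmidt bound for every measurable $E$:

$$\|1_ET\|_{\rm HS}^2=\int_E\int\pi(\theta\mid\tau)\pi(\tau\mid\theta)\,d\theta\,d\tau\le\sup_{\tau\in E}\mathbb E\Big[\prod_{j=1}^p(1+|\theta_j|/\eta)^\gamma\,\Big|\,\tau\Big].\tag{7}$$

Under (iii), the form $|X\theta-sy|^2+2\xi s^2$ is positive definite in $(\theta,s)$. So $|\theta|^2\le CQ_\tau(\theta,s)$, where $Q_\tau$ is defined in (A.1) and $C$ does not depend on $\tau$. By (A.2), the right side of (7) is finite for $E=\mathbb R_+^p$. Thus $A=TT^*$ is trace class. □

We have not determined $\rho(K)$ in closed form in every case. In particular, we do not know whether Theorem 3(b) holds for all designs when $1\le\zeta<3$.

## 4. The sandwich Markov chain

The sandwich chain $\Phi^*$ of Pal, Khare and Hobert (2017) inserts one step between the two draws of $\Phi$. It replaces $\tau$ by $g\tau$, where $g>0$ has density

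$$f_G(g)\propto g^{p-1}\exp\Big(-\frac g2\sum_j\lambda_j^2\tau_j\Big)M(g\tau),\tag{8}$$

and $M$ is defined in Section A. Its operator satisfies $0\le K^*\le K$ (Hobert and Marchev, 2008; Khare and Hobert, 2011). The extra step does not restore compactness.

**Theorem 4.** *Let the posterior be proper. Then $\Phi^*$ is geometrically ergodic. Moreover, $K^*$ is trace class if and only if it is compact, and this holds if and only if $\mathrm{rank}(X)=p$ and $\Delta_0>0$.*

*Proof:* Geometric ergodicity and the sufficiency of the condition follow from $0\le K^*\le K$, Corollary 1 and Theorem 1.

Suppose that the condition fails. If $\Delta_0>0$, let $S$ index $\kappa$ dependent columns. Otherwise let $S$ index $q$ columns whose span contains $y$. In both cases $\mu_S$ is carried by the span of a vector $v^0$ with no zero entries. For $t\ge1$ put

$$F_t=\{(\beta,\sigma^2):\ t\le|\theta_j/v_j^0|\le2t\text{ for }j\in S,\quad|\theta_j|\le1\text{ for }j\notin S\}.$$

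Put $c_j=t$ for $j\in S$ and $c_j=1$ otherwise. Start $\Phi^*$ anywhere in $F_t$. For large $t$, each of the following successive events has conditional probability bounded below by a positive constant.

1. All of the $c_j\lambda_j$ and $\tau_j/c_j^2$ lie in $[1,2]$. This follows by rescaling the densities in (A.4).
2. We have $1\le g\le2$. Indeed, the first event gives $\frac12\sum_j\lambda_j^2\tau_j\in[p/2,4p]$. Also, the definition of $M$ gives $M(g\tau)/M(\tau)\le\max(g^{-p/2},g^{N/2})$ for all $g$, and $M(g\tau)/M(\tau)\ge g^{-p/2}$ for $g\ge1$. Now use (8).
3. The new state lies in $F_t$. The numbers $g\tau_j/c_j^2$ lie in $[1,4]$, so this follows from the locally uniform convergence established after (B.1).

Hence the unit vectors $f_t=1_{F_t}/\sqrt{\pi(F_t)}$ in $L^2(\pi)$ satisfy $\liminf_t\langle f_t,K^*f_t\rangle>0$. They converge weakly to zero because $\pi(F_t)\to0$. So $K^*$ is not compact on $L^2(\pi)$, nor on its mean-zero subspace. □

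## 5. Examples

### 5.1. Data in general position

Let $p>n$, let every $n$ columns of $X$ be independent, and let $y$ lie in the span of no $n-1$ columns. These conditions hold almost surely for a Gaussian design with normal errors. Then $q=n$ and $\kappa=n+1$. Under the Jeffreys prior, for every $\zeta>0$,

$$\sigma_{\rm ess}(K)=\left[0,\ \frac{\Gamma(n(\zeta+2)/4)^2}{\Gamma(n(\zeta+1)/2)\,\Gamma(n/2)}\right].$$

The endpoint does not depend on $p$ or $\eta$. The first simulation of Pal, Khare and Hobert (2017) has $n=15$ and $p=26$. For these dimensions and $\alpha=0$, Theorems 2 and 3 give the following values of $\rho(K)$.

| | $\xi=0$ | any $\xi>0$ |
|---|---|---|
| $\zeta=1$ | $0.263$ | between $3.0\times10^{-5}$ and $0.242$ |
| $\zeta=3$ | $5.8\times10^{-4}$ | $4.6\times10^{-10}$ |

Thus $\rho(K)$ can be discontinuous at $\xi=0$. It is a lower bound for the convergence rate $\|K\|$, since there may be isolated eigenvalues above it.

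### 5.2. A repeated predictor

Suppose that two nonzero columns of $X$ coincide, $\mathrm{rank}(X)=p-1$ and $\Delta_0>0$. Then $\kappa=2$. For $\zeta=1$ the essential spectrum is $[0,\Gamma(5/4)^2/\sqrt\pi]$, and so $\|K\|>0.46$ for every sample size.

## References

Armagan, A., Dunson, D. B. and Lee, J. (2013). Generalized double Pareto shrinkage. *Statistica Sinica* **23** 119–143.

Awadelkarim, E., Bolin, D., Jin, X., Simas, A. B. and Wallin, J. (2026). Geometric ergodicity of Gibbs samplers for linear latent models with GIG variance mixtures. arXiv:2602.07944.

Ball, K. (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Mathematics* **1376** 251–260.

Brascamp, H. J. and Lieb, E. H. (1976). Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Advances in Mathematics* **20** 151–173.

de la Cruz, R. and Humeniy, N. (2026). Geometric ergodicity of the block Gibbs sampler for Bayesian linear mixed models with scale mixtures of normal random effects. arXiv:2611.05600.

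Donoho, D. L. and Elad, M. (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proc. Natl. Acad. Sci. USA* **100** 2197–2202.

Guillarmou, C. and Michel, L. (2011). Spectral analysis of random walk operators on Euclidean space. *Mathematical Research Letters* **18**. arXiv:1006.3065.

Hamura, Y. (2026). Trace-class results for MCMC algorithms for Student-$t$ regression models. arXiv:2606.05672.

Hobert, J. P. and Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *Annals of Statistics* **36** 532–554.

Jin, R. and Tan, A. (2021). Fast Markov chain Monte Carlo for high-dimensional Bayesian regression models with shrinkage priors. *J. Comput. Graph. Statist.* **30**. arXiv:1903.06964.

Khare, K. and Hobert, J. P. (2011). A spectral analytic comparison of trace-class data augmentation algorithms and their sandwich variants. *Annals of Statistics* **39** 2585–2606.

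Pal, S., Khare, K. and Hobert, J. P. (2017). Trace class Markov chains for Bayesian inference with generalized double Pareto shrinkage priors. *Scandinavian Journal of Statistics* **44** 307–323.

Papaspiliopoulos, O. and Roberts, G. O. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. *Annals of Statistics* **36** 95–117.

Rajaratnam, B., Sparks, D., Khare, K. and Zhang, L. (2017). Scalable Bayesian shrinkage and uncertainty quantification in high-dimensional regression. arXiv:1703.09163.

Reed, M. and Simon, B. (1978). *Methods of Modern Mathematical Physics IV: Analysis of Operators.* Academic Press, New York.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electronic Communications in Probability* **2** 13–25.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra and its Applications* **112** 189–193.

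Szegedy, M. (2004). Quantum speed-up of Markov chain based algorithms. *Proc. 45th IEEE Symposium on Foundations of Computer Science* 32–41.

Todd, M. J. (1990). A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research* **38** 1006–1018.

Watson, G. N. (1959). A note on gamma functions. *Edinburgh Mathematical Notes* **42** 7–9.

Zhang, L., Khare, K. and Xing, Z. (2019). Trace class Markov chains for the Normal-Gamma Bayesian shrinkage model. *Electronic Journal of Statistics* **13** 166–207.

# Supplement

## A. Form of relevant densities

Let $h$ be the marginal prior density of $\tau_j$. Integrating out $\lambda_j$ gives

$$t^{\zeta/2+1}h(t)=\frac{\eta^\zeta}{2\Gamma(\zeta)}\int_0^\infty x^{\zeta+1}e^{-x^2/2-\eta x/\sqrt t}\,dx .$$

The right side increases to a finite positive limit as $t\to\infty$. The posterior density of $(\theta,s,\tau)$ is proportional to

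$$s^{N-1}e^{-Q_\tau(\theta,s)/2}\prod_j\tau_j^{-1/2}h(\tau_j),\qquad Q_\tau(\theta,s)=|X\theta-sy|^2+2\xi s^2+\sum_j\frac{\theta_j^2}{\tau_j}.\tag{A.1}$$

It is improper if $y=0$ and $\xi=0$. Otherwise $Q_\tau$ is positive definite, and we have the following.

- Put $\Delta(\tau)=\min_\theta Q_\tau(\theta,1)$. Polar coordinates and Gaussian integration show that, given $\tau$,
$$Q_\tau(\theta,s)\sim\chi^2_{p+N},\qquad s^2\Delta(\tau)\sim\chi^2_N.\tag{A.2}$$

- The marginal density of $\tau$ is proportional to $M(\tau)\prod_jh(\tau_j)$, where
$$M(\tau)=\det(I_n+XD_\tau X^T)^{-1/2}\Delta(\tau)^{-N/2}.$$

- Given $(\theta,s)$, the $\tau_j$ are independent, with
$$\pi(\tau_j\mid\theta_j)=\frac{h(\tau_j)(2\pi\tau_j)^{-1/2}e^{-\theta_j^2/(2\tau_j)}}{\varphi(\theta_j)},\qquad\varphi(x)=\frac\zeta{2\eta}\Big(1+\frac{|x|}\eta\Big)^{-\gamma}.\tag{A.3}$$

- The pairs $(\lambda_j,\tau_j)$ are also conditionally independent, with
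$$\lambda_j\mid\theta_j\sim\mathrm{Gamma}(\gamma,|\theta_j|+\eta),\qquad\pi(\tau_j\mid\lambda_j,\theta_j)=\frac{\lambda_j\,e^{\lambda_j|\theta_j|-\lambda_j^2\tau_j/2-\theta_j^2/(2\tau_j)}}{\sqrt{2\pi\tau_j}}.\tag{A.4}$$

The tail behavior of $h$ and dominated convergence in (A.3) give two facts.

**(F1)** As $|\theta_j|\to\infty$, the conditional law of $\theta_j^2/\tau_j$ converges in total variation to $\chi^2_\gamma$.

**(F2)** For $\theta_j$ in a bounded set, $P(\tau_j\ge L\mid\theta_j)\to0$ uniformly as $L\to\infty$.

**Lemma A1.** *If $\Delta_0>0$, the posterior is proper. If $\Delta_0=0$, it is proper if and only if $q\gamma>N$.*

*Proof:* The first claim follows from $M\le\Delta_0^{-N/2}$. Now let $\Delta_0=0$. The case $y=0$, where $q=0$, was noted above, so assume $y\ne0$.

Choose $q$ columns whose span contains $y$. For $t\ge1$, consider the region where their $\tau_j$ lie in $[t,2t]$ and the other $\tau_j$ are at most $1$. There the determinant in $M$ is $O(t^q)$ and $\Delta=O(1/t)$. The region has prior mass at least $ct^{-q\zeta/2}$, so its unnormalized posterior mass is at least $c't^{(N-q\gamma)/2}$. Summing over $t=2^i$ proves necessity.

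For sufficiency, let $u$ be the largest number such that the columns with $\tau_j\ge u$ have $y$ in their span. These columns have rank at least $q$. So the determinant is at least $c(1+u)^q$, and $u\le\tau_{(q)}$, the $q$th largest $\tau_j$. The span of the columns with $\tau_j>u$ is at a positive distance from $y$, and there are only finitely many such spans. For every $\theta$, this distance is at most $(1+\|X\|\sqrt u)\sqrt{Q_\tau(\theta,1)}$. Hence $\Delta\ge c/(1+u)$, and

$$M(\tau)\le C(1+\tau_{(q)})^{(N-q)/2}.$$

Under the prior, $P(\tau_{(q)}>t)=O(t^{-q\zeta/2})$. So $M$ is integrable when $N-q<q\zeta$. □

## B. Proofs of Propositions 1–4

### B.1. Proof of Proposition 1

For $1\le l<L$ and any $S$, possibly empty, put

$$E_S=\{\tau:\ \tau_j\ge L\text{ for }j\in S,\quad\tau_j\le l\text{ for }j\notin S\}.$$

In Steps 1–3, $l$ is fixed and $L\to\infty$. The symbols $o(1)$ and $O_P(1)$ are uniform over $\tau\in E_S$, and constants may depend on $l$. We draw $(\theta,s)$ given $\tau$, and then $\tau'$ given $\theta$.

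*Step 1: different regions.* For $j\notin S$ we have $\theta_j^2\le lQ_\tau=O_P(1)$, so $P(\tau'_j\ge L)=o(1)$ by (F2). If $S\ne S'$, one of the two sets contains an index that the other does not. Lemma 1(a) and the symmetry of $A$ give

$$\|1_{E_{S'}}A1_{E_S}\|=o(1).$$

Moreover, (7) and (A.2) show that $1_{E_\emptyset}A1_{E_\emptyset}$ is compact.

*Step 2: the large coordinates.* Let $S\ne\emptyset$. We claim that $\theta_S=u+O_P(1)$, where $u$ takes values in the support of $\mu_S$ and its law is within $o(1)$ of $\pi_S(\cdot\mid\tau_S)$ in total variation. The definition of $\pi_S$ makes sense here even if $S$ is not active.

Write $|w|_\tau^2=\sum_{j\in S}w_j^2/\tau_j$. For $z\in\mathrm{col}(X_S)$, let $Hz$ minimize $|w|_\tau$ subject to $X_Sw=z$. The map $H$ is linear. Lemma C2 gives $|Hz|\le C|z|$, and hence $|Hz|_\tau\le C|z|/\sqrt L$.

Decompose $\theta_S=v+HX_S\theta_S$, where $v\in V_S$. The two terms are orthogonal for $|\cdot|_\tau$. By (A.1), $v$ is independent of $s$ and has density proportional to $e^{-|v|_\tau^2/2}$ on $V_S$. The residual $r=X_S\theta_S-sy$ satisfies

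$$|r|\le(1+\|X\|\sqrt l)\sqrt{Q_\tau(\theta,s)}=O_P(1).$$

If $S$ is of type I, then $s=O_P(1)$. Indeed, either $\xi>0$ and $2\xi s^2\le Q_\tau$, or $s\le|r|/\mathrm{dist}(y,\mathrm{col}(X_S))$. Thus $X_S\theta_S=O_P(1)$, and we take $u=v$.

If $S$ is of type II, take $u=v+sHy$, so that $\theta_S=u+Hr$. The law $\pi_S(\cdot\mid\tau_S)$ is that of $v+s_0Hy$, where $s_0$ is independent of $v$ and $s_0^2|Hy|_\tau^2\sim\chi_N^2$. By (A.2), it suffices to prove that $\Delta(\tau)/|Hy|_\tau^2\to1$.

Taking $\theta_S=Hy$ and $\theta_{S^c}=0$ gives $\Delta\le|Hy|_\tau^2$. Conversely, let $\theta^*$ attain $\Delta$, and put $r^*=X_S\theta_S^*-y$. Then $|r^*|\le C\sqrt\Delta$, and

$$\sqrt\Delta\ge|\theta^*_S|_\tau\ge|H(y+r^*)|_\tau\ge|Hy|_\tau-C\sqrt{\Delta/L}.$$

This proves the claim.

*Step 3: a single region.* If $S$ is not active, some $u_j$ is zero, so $\theta_j=O_P(1)$. Then (F2) and Lemma 1(a) give $\|1_{E_S}A1_{E_S}\|=o(1)$.

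If $S$ is active, then $|u_j|\to\infty$ in probability, uniformly, for each $j\in S$. To see this, suppose first that some $w\in V_S$ has $w_j\ne0$. Then $v_j$ is normal, independent of $s$, and has variance at least $w_j^2/|w|_\tau^2\ge cL$. If there is no such $w$, then $S$ is of type II and $u_j=s(Hy)_j$. Here $(Hy)_j$ is the common $j$th coordinate of all solutions of $X_Sw=y$, which is a nonzero constant. Also $s\to\infty$ in probability, by (A.2) and $\Delta\le C/L$.

It follows that $\theta_j/u_j\to1$ in probability. By (F1), the law of $\tau'_S$ is within $o(1)$ of $k_S(\tau_S,\cdot)$ in total variation. Lemma 1(c) gives

$$\|1_{E_S}A1_{E_S}\|\le\|A_S\|+o(1).$$

*Step 4: choice of the thresholds.* Fix $\varepsilon>0$ and an integer $J$. Choose $1=l_0<l_1<\dots<l_J$ so that, for each pair $(l,L)=(l_{i-1},l_i)$, all the $o(1)$ terms in the norm bounds above are at most $\varepsilon$. Let $G_i$ be the set of $\tau$ with some coordinate in $(l_{i-1},l_i)$. Each $\tau$ belongs to at most $p$ of the sets $G_i$.

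Take unit vectors $f_a\to0$ weakly with $\langle f_a,Af_a\rangle\to\rho(A)$. Along a subsequence, there is a fixed $i$ with $\|1_{G_i}f_a\|^2\le p/J$. The complement of $G_i$ is the disjoint union of the sets $E_S$ for $(l,L)=(l_{i-1},l_i)$. The compact term from $E_\emptyset$ tends to zero, so

$$\rho(A)\le\max_{S\text{ active}}\|A_S\|+(1+4^p)\varepsilon+2\sqrt{p/J}.$$

Let $\varepsilon\to0$ and $J\to\infty$. □

### B.2. Proof of Proposition 2

Put $\tau_S=t^2x$, $\tau_{S^c}=w$ and $\vartheta=\theta_{S^c}$, and let $t\to\infty$. In cases (i) and (ii), write $\theta_S=tv+b$ with $v\in V_S$ and $b\perp V_S$. In case (iii), let $v^0$ be the unique solution of $X_Sv^0=y$. Put $v=(s/t)v^0$, and again write $\theta_S=tv+b$, now with $b\in\mathbb R^S$.

Use $\mu_S$ as the reference measure for $v$, and Lebesgue measure for the remaining variables. The conditional density given $\tau$ is then proportional to

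$$\exp\Big(-\sum_{j\in S}\frac{(v_j+b_j/t)^2}{2x_j}-\sum_{j\notin S}\frac{\vartheta_j^2}{2w_j}\Big)\,\psi,\tag{B.1}$$

where

$$\psi=\begin{cases}s^{N-1}\exp\big(-\tfrac12|X_Sb+X_{S^c}\vartheta-sy|^2-\xi s^2\big)&\text{in cases (i) and (ii)},\\[2pt] \exp\big(-\tfrac12|X_Sb+X_{S^c}\vartheta|^2\big)&\text{in case (iii)}.\end{cases}$$

The quadratic form in $\psi$, added to $\sum_{j\notin S}\vartheta_j^2/w_j$, is positive definite in the variables other than $v$. Also, $(v_j+b_j/t)^2\ge v_j^2/2-b_j^2/t^2$. Dominated convergence therefore shows that the law (B.1) converges in total variation, locally uniformly in $(x,w)$. In the limit, $v$ has law $\pi_S(\cdot\mid x)$ and is independent of the other variables.

Let $k_t$ be the transition density $k$ in the coordinates $(x,w)$. By (F1), for every $(x,w)$,

$$k_t((x,w),\cdot)\to k_S(x,\cdot)\otimes k^\circ(w,\cdot)\quad\text{in }L^1 .$$

Here $k^\circ$ is the $w$-chain of the two-block Gibbs sampler for the measure with density

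$$\Psi(\vartheta)\prod_{j\notin S}w_j^{-1/2}e^{-\vartheta_j^2/(2w_j)}h(w_j).$$

The function $\Psi$ is the integral of $\psi$ over $(b,s)$ in cases (i) and (ii), and over $b$ in case (iii). If $S^c$ is empty, the second factor is absent.

This measure is finite. In case (iii), $\Psi$ is bounded. In the other cases, integrating out $b$ gives the posterior for the data $(I_n-P_{X_S})X_{S^c}$ and $(I_n-P_{X_S})y$. These data have the same $\Delta_0$ as the original data. In case (ii), their value of $q$ is at least $q-\mathrm{rank}(X_S)$. So Lemma A1 applies. Consequently $A[k^\circ]$ has the eigenvalue $1$, with eigenvector the square root of the marginal density of $w$.

We have $A[k_t]=U_t^*AU_t$, where $(U_tf)(\tau)=t^{-m}f(\tau_S/t^2,\tau_{S^c})$. The operators $U_t$ are unitary and converge weakly to zero. By Lemma 1(b), $U_t^*AU_t\to A_S\otimes A[k^\circ]$ strongly.

Let $z$ be in the spectrum of $A_S$, and let $\varepsilon>0$. There is a unit vector $f$ with $\|(A_S\otimes A[k^\circ]-z)f\|<\varepsilon$. Then $U_tf\to0$ weakly and $\limsup_t\|(A-z)U_tf\|\le\varepsilon$. Since $\varepsilon$ is arbitrary, $z\in\sigma_{\rm ess}(A)$. □

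### B.3. Proof of Proposition 3

Put $\nu=\gamma/2$, and let $\pi_S(\tau\mid v)$ be the density of $(v_j^2/W_j)_{j\in S}$. The two densities $\pi_S$ are the conditionals of the $\sigma$-finite measure

$$\prod_{j\in S}\tau_j^{-\nu-1}e^{-v_j^2/(2\tau_j)}\,d\tau\,\mu_S(dv).$$

Hence $A_S=T_ST_S^*$, where $T_S:L^2(\mu_S)\to L^2(d\tau)$ has kernel $\sqrt{\pi_S(v\mid\tau)\pi_S(\tau\mid v)}$.

Let $Z=\sum_jv_j^2/\tau_j$. Under $\pi_S(\tau\mid v)$ it is $\chi^2_{m\gamma}$. Under $\pi_S(v\mid\tau)$ it is $\chi^2_{e_S}$, by the homogeneity of $\mu_S$. Take $c=(m\gamma-e_S)/4$. By Cauchy–Schwarz,

$$
\begin{aligned}
|\langle g,T_Sf\rangle|^2&\le\iint g(\tau)^2Z^c\,\pi_S(v\mid\tau)\,\mu_S(dv)\,d\tau\ \iint f(v)^2Z^{-c}\,\pi_S(\tau\mid v)\,d\tau\,\mu_S(dv)\\
&=\frac{\Gamma(e_S/2+c)}{\Gamma(e_S/2)}\,\frac{\Gamma(m\gamma/2-c)}{\Gamma(m\gamma/2)}\,\|g\|^2\|f\|^2=R(m\gamma,e_S)\,\|g\|^2\|f\|^2 .
\end{aligned}
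$$

Now suppose that $\mu_S$ is carried by a line, and write $v=xv^0$. One step of the $v$-chain multiplies $x^2$ by a ratio $\chi^2_{e_S}/\chi^2_{m\gamma}$ of independent variables. If both signs of $x$ are possible, the new sign is uniform, and odd functions are annihilated. Thus $\log x^2$ performs a random walk, with step density

$$f_0(u)=\frac{e^{ue_S/2}(1+e^u)^{-(m\gamma+e_S)/2}}{B(e_S/2,m\gamma/2)}.$$

Apart from the odd functions, $T_S^*T_S$ is unitarily equivalent to convolution on $L^2(\mathbb R)$ with

$$\sqrt{f_0(u)f_0(-u)}=\frac{(2\cosh(u/2))^{-(m\gamma+e_S)/2}}{B(e_S/2,m\gamma/2)}.$$

The Fourier transform of this function is continuous and vanishes at infinity. It is nonnegative because $T_S^*T_S\ge0$. Its maximum is its value at $0$, which is the beta integral $R(m\gamma,e_S)$. The spectrum is therefore $[0,R(m\gamma,e_S)]$. □

### B.4. Proof of Proposition 4

We use the Brascamp–Lieb inequality in the following form (Brascamp and Lieb, 1976; Ball, 1989). Let $U\subset\mathbb R^m$ be a subspace whose orthogonal projection $P$ has diagonal entries $c_j>0$. Then, for measurable $f_j\ge0$,

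$$\int_U\prod_jf_j(t_j)\,dt\le\prod_j\Big(c_j^{-1/2}\int_{\mathbb R}f_j^{1/c_j}\Big)^{c_j}.$$

Let $d=d_S$ and $\nu=\gamma/2$. Choose linear coordinates $z\in\mathbb R^d$ on $V_S$, and write $v_j=\ell_j^Tz$ and $v_j'=\ell_j^Tz'$. Integrating over $\omega_j=1/\tau_j$ shows that $T_S^*T_S$ has the symmetric kernel

$$\mathcal B(z,z')=(2\pi)^{-d/2}\prod_j\Big(\frac{|v_jv_j'|}{v_j^2+v_j'^2}\Big)^\nu\ \mathbb E\Big[\det\Big(\sum_j\omega_j\ell_j\ell_j^T\Big)^{1/2}\Big].\tag{B.2}$$

Here the $\omega_j$ are independent $\mathrm{Gamma}(\nu,(v_j^2+v_j'^2)/2)$ variables. Formula (B.2) holds for every $\zeta>0$. By the Schur test, it suffices to bound $\int\mathcal B(z,z')\,dz'$ uniformly over those $z$ for which all $v_j\ne0$.

By the Cauchy–Binet formula, the determinant is affine in each $\omega_j$. Jensen's inequality therefore gives an upper bound in which each $\omega_j$ is replaced by its mean $2\nu/(v_j^2+v_j'^2)$.

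Put $t_j=v_j'/v_j$ and $b_j=t_j^2/(1+t_j^2)$. The vector $t$ ranges over a $d$-dimensional subspace $U$ that contains $(1,\dots,1)$. Let $P$ be the projection onto $U$, with columns $u_j$ and diagonal entries $c_j\in(0,1]$. Note that $\sum_jc_j=d$. In orthonormal coordinates on $U$, the determinant becomes $(2\nu)^d$ times

$$\det{}_U\Big(\sum_j(1-b_j)u_ju_j^T\Big)=\det\big(I_m-D_b^{1/2}PD_b^{1/2}\big)\le\prod_j(1-c_jb_j).$$

The last step is Hadamard's inequality. The Brascamp–Lieb inequality now gives

$$
\begin{aligned}
\int\mathcal B(z,z')\,dz'&\le2^{-m\nu}\Big(\frac\nu\pi\Big)^{d/2}\int_U\prod_j\{4b_j(1-b_j)\}^{\nu/2}(1-c_jb_j)^{1/2}\,dt\\
&\le2^{-m\nu}\prod_jG(c_j)^{c_j}.
\end{aligned}\tag{B.3}
$$

Here, with $x=\nu/c$ and $b=t^2/(1+t^2)$,

$$
\begin{aligned}
G(c)&=\Big(\frac x\pi\Big)^{1/2}\int_{\mathbb R}\{4b(1-b)\}^{x/2}(1-cb)^{1/(2c)}\,dt\\
&=2\sqrt x\;\frac{\Gamma((x-1)/2)}{\Gamma(x/2)}\;\mathbb E\big[(1-cb)^{1/(2c)}\big],
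\end{aligned}
$$

and in the last expression $b\sim\mathrm{Beta}\big(\frac{x+1}2,\frac{x-1}2\big)$. It remains to prove that $G(c)^2\le15/2$ when $\nu\ge2$. In this case $x\ge2$ and $c\ge2/x$.

Watson (1959) proved that $\Gamma(a+1)/\Gamma(a+\frac12)>(a+\frac14)^{1/2}$ for $a>0$. With $a=x/2$, this gives

$$x\,\frac{\Gamma((x-1)/2)^2}{\Gamma(x/2)^2}\le\frac{2x^3}{(x-1)^2(x+\frac12)}.\tag{B.4}$$

Next, for $0\le b\le1$,

$$(1-cb)^{1/c}\le1-b+\tfrac12(1-c^2)b^2.\tag{B.5}$$

To check this, note that the left side has second derivative $(1-c)(1-cb)^{1/c-2}$. For $c\le1/2$ this is at most $1-c^2$, and Taylor's theorem applies. For $1/2<c<1$ it is increasing on $[0,1/c)$. The Taylor remainder divided by $b^2$ is then increasing as well, so it is at most its value $c(1-c)\le(1-c^2)/2$ at $b=1/c$. The case $c=1$ is trivial.

The beta moments are $\mathbb Eb=(x+1)/(2x)$ and $\mathbb Eb^2=(x+3)/(4x)$. Using (B.5) and $c\ge2/x$, we get

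$$\mathbb E\big[(1-cb)^{1/c}\big]\le\frac{5x^3-x^2-4x-12}{8x^3}.$$

Together with (B.4) and Jensen's inequality, this yields

$$G(c)^2\le\frac{5x^3-x^2-4x-12}{(x-1)^2(x+\frac12)}.$$

Put $a=x-2\ge0$. The right side is at most $15/2$ if and only if $10a^3+19a^2-28a+11\ge0$. This holds because $28^2<4\cdot19\cdot11$. Substituting into (B.3) completes the proof. □

## C. Mathematical identities

**Lemma C1.** *The function $R$ in (2) has the following properties.*

*(a) $0<R(a,b)\le1$, with equality only if $a=b$. On $\{a\ge b\}$, it decreases in $a$ and increases in $b$.*

*(b) $R(ca,cb)\le R(a,b)$ for $c\ge1$.*

*(c) $R(2x,1)=2^{1-x}R(x+1,x)$, and $R(x+1,x)$ increases to $1$ as $x\to\infty$.*

*Proof:* Malmstén's integral for $\log\Gamma$ gives

$$-\log R(a,b)=\int_0^\infty\frac{(e^{-at/4}-e^{-bt/4})^2}{t(1-e^{-t})}\,dt .$$

This proves (a) and the second claim of (c). Replacing $(a,b)$ by $(ca,cb)$ amounts to replacing $1-e^{-t}$ by $1-e^{-t/c}$, which proves (b). The identity in (c) is the duplication formula. □

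The last lemma is due to Stewart (1989) and Todd (1990). We include a short proof.

**Lemma C2.** *For each matrix $Y$ there is a constant $C$ with the following property. If $\Omega$ is a positive definite diagonal matrix and $w$ minimizes $w^T\Omega w$ subject to $Yw=z$, then $|w|\le C|z|$.*

*Proof:* The vector $a=\Omega w$ is orthogonal to $\ker Y$ and has the same sign pattern as $w$. Consider the closed cone of vectors $w'$ with $w'_ja_j\ge0$ for all $j$, and with $w'_j=0$ whenever $a_j=0$. Every nonzero $w'$ in this cone has $a^Tw'>0$, so the cone meets $\ker Y$ only at $0$. By compactness, $|w'|\le C|Yw'|$ on the cone. The cone contains $w$ and depends only on the sign pattern, of which there are finitely many. □
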